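\documentclass{article}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{problem}{Problem}
\newtheorem*{definition}{Definition}
\newenvironment{astep}[1]{\par\medskip\noindent\textbf{Step #1.} \itshape}{\par\medskip}

\title{Optimal parallel computation of the Hausdorff distance between sets of non-crossing line segments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm for the Hausdorff distance between two sets of $n$ line segments in the plane, where segments of the same set meet at most in common endpoints. On a CREW-PRAM with exact real arithmetic it needs $O(\log n)$ time, $O(n)$ processors and $O(n)$ storage. This improves the time, the work and the storage of the algorithm of Alt and Scharf by a factor of $\log n$ each. The time is optimal for the CREW-PRAM, and the work is optimal in the algebraic computation tree model. Within the same bounds we solve the underlying intersection problem: for non-crossing red and non-crossing blue $x$-monotone curves, with a bounded number of intersections per pair and constant-time primitives, find the first and the last blue intersection on every red curve.
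\end{abstract}

\section{Introduction}

A standard way to compare two shapes is to ask how far a point of one can be from the other. For compact sets $P,Q$ in the Euclidean plane this leads to the directed distance $d_H(P,Q)=\max_{p\in P}\min_{q\in Q}\|p-q\|$ and to the \emph{Hausdorff distance} $D_H(P,Q)=\max\{d_H(P,Q),d_H(Q,P)\}$. If each shape consists of $n$ non-crossing line segments, $O(n\log n)$ sequential time suffices \cite{ABB}. Alt and Scharf \cite{AS} gave a CREW-PRAM algorithm with $O(\log^2n)$ time, $O(n)$ processors and $O(n\log n)$ storage. We know of no later improvement. In this paper we reduce the time to $O(\log n)$ and the storage to $O(n)$, with the same number of processors and without randomization.

The sequential algorithm of \cite{ABB} has two expensive parts. It first builds the Voronoi diagram of $Q$. It then determines the first and the last intersection with $P$ along every Voronoi edge. The distance $d_H(P,Q)$ is attained at one of these $O(n)$ points or at an endpoint of a segment of $P$. In \cite{AS} each of the two parts costs $O(n\log^2n)$ operations, so both have to be improved.

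For the first part, Alt and Scharf use the algorithm of Goodrich, \'O'D\'unlaing and Yap \cite{GOY}, which takes $O(\log^2n)$ time on $n$ processors. Amato and Ramos \cite{AR} reduced the work to $O(n\log n)$ with the same running time. Rajasekaran and Ramaswami \cite{RR} achieve $O(\log n)$ time on $O(n)$ processors, but they need randomization and concurrent writes. None of these results suffices for our bounds, so we include a subroutine for the Voronoi edges with a full proof.

For the second part, intersection detection \cite{ACG} gives too little information. Algorithms that report all red-blue intersections \cite{GSG,Rueb} can have output of quadratic size. Iacono, Khramtcova and Langerman \cite{IKL} search among these intersections without listing them, but their method consists of sequential sweeps. We treat the problem in the form introduced in \cite{AS}, except that we allow any constant number of intersections per pair instead of two. By a \emph{curve} we mean the graph of a continuous function on a compact interval of positive length.

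\begin{definition}
A set $A$ of red curves and a set $B$ of blue curves are \emph{well-behaved} if curves of the same color meet at most in common endpoints, a red and a blue curve have $O(1)$ common points, and constant time suffices to compute these points and to evaluate a curve at a given abscissa.
\end{definition}

\begin{problem}[First-Last Intersection Problem]
For well-behaved sets $A$ and $B$, report the leftmost and the rightmost point of $a\cap\bigcup B$ for every $a\in A$ for which this set is not empty.
\end{problem}

The algorithm of \cite{AS} solves this problem in $O(\log n)$ time on $O(n\log n)$ processors, or in $O(\log^2n)$ time on $O(n)$ processors. Its authors left open whether the step responsible for the extra logarithm can be improved. We remove this factor.

\begin{theorem}\label{thm:fl}
For well-behaved sets $A$ and $B$ with $|A|+|B|=n$, the first-last intersection problem can be solved deterministically on a CREW-PRAM in $O(\log n)$ time with $O(n)$ processors and $O(n)$ storage.
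\end{theorem}

As usual, a memory cell holds a real number or an index. For our main theorem we assume that arithmetic operations, comparisons and the extraction of real roots of polynomials of bounded degree take constant time. No general position is required.

\begin{theorem}\label{thm:hd}
Let $P$ and $Q$ be sets of $n$ line segments in the plane such that segments of the same set meet at most in common endpoints. Then $d_H(P,Q)$ and $D_H(P,Q)$ can be computed deterministically on a CREW-PRAM in $O(\log n)$ time with $O(n)$ processors and $O(n)$ storage.
\end{theorem}

Both parts of the algorithm split an instance into polynomially smaller ones whose total size is only slightly larger. In the intersection problem, a long red curve may pass through many subproblems. A batch of searches identifies the only one in its middle part that matters (Sections~\ref{sec:alg} and~\ref{sec:pf1}). For the Voronoi edges the difficulty is to find a good sample deterministically in logarithmic time. We obtain it from the order in which disjoint objects touch a line (Sections~\ref{sec:disk} and~\ref{sec:vor}).

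\section{Recursion, Sampling and Searching}

A computation on an input of size $m$ is called \emph{fast} if it is deterministic and takes $O(\log m)$ time, $O(m)$ processors and $O(m)$ storage on a CREW-PRAM. Sorting \cite{Cole}, prefix sums and the postorder numbering of a tree \cite{JaJa} are fast. So is the preprocessing for fractional cascading \cite{ACG}: given a binary tree of size $O(m)$ with sorted lists of total length $O(m)$ at its nodes, it enables one processor to locate a number in the successive lists of a downward path in $O(\log m)$ time for the first list and $O(1)$ time for each further one.

By \emph{brute force} on $g$ items we mean a computation with $O(\log g)$ time and $g^{O(1)}$ processors and storage. It is fast if $g\le m^\delta$ for a small enough constant $\delta>0$.

\paragraph{Recursion.} In the next lemma, an instance of size $m$ and its solution are assumed to occupy $O(m)$ cells.

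\begin{lemma}\label{la:rec}
Let $0<\lambda<1$ be fixed. Suppose that every instance of sufficiently large size $m$ has a fast reduction to instances of size at most $m^{1-\lambda}$ each and at most $(1+\lambda)m$ in total, and that combining their solutions is fast. Then the problem has a fast algorithm.
\end{lemma}
\begin{proof}
Since $(1+\lambda)(1-\lambda)<1$, there is a constant $J$ such that $C=(1+\lambda)^J$ and $\theta=(1-\lambda)^J$ satisfy $(4C+1)\theta\le1/2$. Apply $J$ rounds of the reduction, solving instances of bounded size directly. The remaining instances have size at most $m^\theta\le m/4$ each and $Cm$ in total. By prefix sums, pack them into at most $4C+1$ batches of total size at most $m/2$ each. Solve the batches one after another, and the instances of a batch in parallel. With $m$ processors the time satisfies $T(m)\le(4C+1)T(m^\theta)+O(\log m)$, so it is $O(\log m)$. The storage is $O(m)$ plus that of one batch, which gives a geometric series.
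\end{proof}

\paragraph{Sampling.} We use the analysis of Clarkson and Shor \cite{CS}, derandomized by bounded independence as in \cite{GR}. The values of a random polynomial of degree less than $2t$ over $\mathbb Z_p$, $p$ prime, are uniform and $2t$-wise independent. For fixed $t$, a sum $X$ of $2t$-wise independent indicator variables with mean $\mu$ satisfies the standard bound
\begin{equation}\label{eq:mom}
\mathbb E(X-\mu)^{2t}=O\bigl((1+\mu)^t\bigr).
\end{equation}
Let $S$ be a set of at most $g$ elements with nonnegative weights $w$ of sum $W$. A \emph{configuration} has a defining set $T\subseteq S$ with $|T|\le4$ and a conflict set $K\subseteq S\setminus T$. It is \emph{active} in $R\subseteq S$ if $T\subseteq R$ and $K\cap R=\emptyset$.

\begin{lemma}\label{la:sample}
Suppose that $g^{O(1)}$ configurations are given and that $O(|R|+1)$ of them are active in any $R\subseteq S$. For $r\ge1$, brute force finds a set $R$ with $O(r)$ active configurations, whose weights $w(K)$ are $O(W/\sqrt r)$ each and $O(W)$ in total.
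\end{lemma}
\begin{proof}
We may assume $W>0$. Take a prime $p\in[g,2g]$, and let $u_s$ be $\min\{1,rw(s)/W\}$ rounded up to a multiple of $1/p$. Then $\sum_su_s\le r+1$. For a configuration put $\mu=\sum_{s\in K}u_s$ and $\nu=\prod_{s\in T}u_s$.

For $t\ge2$, choose the elements independently with probabilities $u_s/t$. A configuration with $\mu\le t$ becomes active with probability at least $\nu t^{-4}/4$, and the expected number of active configurations is $O(r)$. Hence $\sum_{\mu\le t}\nu=O(t^4r)$.

Now choose $R$ with probabilities $u_s$ and $18$-wise independence. Conditioned on $T\subseteq R$, the other choices are $14$-wise independent. By (\ref{eq:mom}) a configuration is active with probability $O(\nu(1+\mu)^{-7})$. Grouping the configurations by powers of two gives
\[
\mathbb E\sum_{\text{active}}(1+\mu)^2=\sum_{t=2,4,8,\dots}O(t^4r\cdot t^{2}\cdot t^{-7})=O(r).
\]
We try all $p^{18}$ polynomials and keep the set that minimizes the sum. The conflict set of an active configuration has no element with $u_s=1$, so $w(K)\le\mu W/r$. All three claims follow.
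\end{proof}

\paragraph{Trapezoidal maps.} Let $B$ be a set of at most $m$ disjoint curves in a closed vertical slab $\sigma$. Call an endpoint \emph{inner} if it lies in the interior of $\sigma$, and assume that the inner endpoints have distinct abscissae. A \emph{map} is obtained from the vertical decomposition of $\sigma$ by a subset $R\subseteq B$, where trapezoids may be split further by vertical walls through endpoints of $B$. Trapezoids are open and may be unbounded. We write $B_\Delta$ for the curves of $B$ that meet the trapezoid $\Delta$, clipped to its $x$-range. These clipped curves do not leave the closure of $\Delta$. The lines through the walls cut $\sigma$ into \emph{strips}.

Let $a$ be a curve whose left endpoint is not on $R$. Its \emph{route} is the sequence of trapezoids that it traverses from left to right until it ends or first meets $R$. Within a single strip, one binary search at the leftmost point of $a$ finds its two neighbors in $R$, and its first intersection with $R$ in the strip, if any, is with one of them. We call this the \emph{neighbor test}.

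\begin{lemma}\label{la:route}
Consider a map with $t\le m^{\delta_0}$ trapezoids, where $\delta_0>0$ is a small constant. Let $A$ be a set of at most $m$ disjoint curves in $\sigma$. Assume that each of them meets each curve of $R$ in $O(1)$ points, computable in constant time, none of which is an endpoint or lies on the boundary of a strip. Then a fast computation finds for every $a\in A$ its first intersection with $R$ and its route. The route is given by its first and last trapezoid and a pointer into a table of size $t^{O(1)}$.
\end{lemma}
\begin{proof}
Group the curves by their first and last strip. These two strips are handled by neighbor tests. If they differ, the curves of the group cross a common vertical line, and we sort them along it. For an intermediate strip and a curve $b\in R$ crossing it, the group falls into three consecutive runs: the curves that stay below $b$, meet $b$, or stay above $b$ in the strip. Find these runs by binary search. Their common refinement has $O(t^2)$ runs per group. All curves of such a run first meet $R$ in the same intermediate strip, if in any, and visit the same trapezoids in the intermediate strips up to that one. Tabulate this information for one curve per run by brute force. Every curve finds its run by binary search and performs at most one more neighbor test.
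\end{proof}

\begin{lemma}\label{la:map}
There is a constant $\delta_1>0$ such that, for $h=\lceil m^{\delta_1}\rceil$, a fast computation finds a map with $O(h)$ trapezoids together with the lists $B_\Delta$, where $|B_\Delta|=O(m/\sqrt h)$ and $\sum_\Delta|B_\Delta|=O(m)$.
\end{lemma}
\begin{proof}
Take the two boundary lines of $\sigma$ and a vertical line through every $\lceil m/h\rceil$-th inner endpoint. Ignore the curves that meet none of these lines, and divide the others into $O(h^2)$ groups according to the lines they meet. Sort each group vertically and cut it into runs of $\lceil m/h^3\rceil$ curves, the last one possibly shorter. Let $S$ contain one curve of each run, weighted by the length of the run. Then $|S|=O(h^3)$.

Consider a vertical segment $v$ strictly between two consecutive lines. Only $O(m/h)$ curves have an endpoint strictly between these lines. Every other curve that meets $v$ belongs to a group that meets both lines, and within such a group the curves meeting $v$ are consecutive. So the number of curves meeting $v$ is at most the weight of the members of $S$ meeting $v$, plus $O(m/h)$.

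Apply Lemma~\ref{la:sample} with $r=h$. The configurations are the trapezoids defined by at most four curves of $S$, in conflict with the curves meeting them. We obtain a vertical decomposition with $O(h)$ trapezoids. Locate the endpoints of $B$ in it, and in each trapezoid add a wall through every $\lceil m/\sqrt h\rceil$-th endpoint from the left. This creates $O(\sqrt h)$ further trapezoids.

A curve of $B_\Delta$ either starts in $\Delta$ or crosses the vertical chord of $\Delta$ just right of its left side. That chord meets at most $w(K)+O(m/h)=O(m/\sqrt h)$ curves, where $K$ is the conflict set of the original trapezoid containing $\Delta$. Summed over the leftmost parts of the original trapezoids this is $O(m)$, and the $O(\sqrt h)$ other parts contribute $O(m)$ as well. This proves the bounds. The lists are obtained from the routes of $B\setminus R$ by prefix sums and sorting.
\end{proof}

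\paragraph{Vertical order.} The next lemma is known for line segments with $O(m\log m)$ storage \cite{ACG}. The numbering in its second part is the one used in \cite{PS}.

\begin{lemma}\label{la:rank}
For at most $m$ disjoint curves whose endpoints have distinct abscissae, the following are fast.
\begin{enumerate}
\item[(a)] For each of $m$ points $p$, find the lowest curve that passes strictly above $p$ and extends to the right of $p$.
\item[(b)] Assign distinct \emph{ranks} to the curves that increase upward along every vertical line.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We consider instances in a slab in which every curve has an inner endpoint. The size $m$ is the number of points plus the number of inner endpoints. Build the map of Lemma~\ref{la:map} and assign each point to its trapezoid $\Delta$, counting the bottom and the left side as part of $\Delta$. The answer is the top of $\Delta$ or a curve of $B_\Delta$. The curves of $B_\Delta$ that span the $x$-range of $\Delta$ are handled by sorting and binary search.

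The other curves of $B_\Delta$ are handled recursively in the slab of $\Delta$, with one instance for each chunk of at most $\lceil m/h^{1/4}\rceil$ points assigned to $\Delta$. An inner endpoint remains inner for at most one trapezoid. Beyond the first chunk of each trapezoid there are at most $h^{1/4}$ chunks, and each of them duplicates $O(m/\sqrt h)$ endpoints. So the new sizes are $O(m/h^{1/4})$ each and $(1+o(1))m$ in total, and Lemma~\ref{la:rec} applies.

(b) Let the parent of a curve be the answer to (a) for its right endpoint, or a dummy curve above all others. Order siblings by their right endpoints from right to left, and number the tree in postorder. Suppose that $c$ is below $c'$ at some abscissa. Walk to the right along both, jumping to the parent at each right endpoint. The walks keep their vertical order until the lower one jumps onto a curve that already carries the upper one. Either this curve is $c'$, or the upper walk entered it through a child that ends further left. In both cases $c$ precedes $c'$.
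\end{proof}

\paragraph{Searching.} The last tool is the chain method for point location \cite{EGS}, with an arbitrary monotone test in place of the comparison with a point.

\begin{lemma}\label{la:search}
Let closed intervals $I_1,\dots,I_m$ and $m$ queries be given. A query consists of a number $x$ and a constant-time test on the indices $i$ with $x\in I_i$, which fails on an initial part of these indices and holds on the rest. A fast computation finds, for every query, the last index that fails and the first that holds.
\end{lemma}
\begin{proof}
Replace all numbers by their positions in sorted order, breaking ties in the order left ends, queries, right ends. Add intervals $I_0$ and $I_{m+1}$ that contain everything and for which all tests fail and hold, respectively. Draw $I_i$ at height $i$, and apply Lemma~\ref{la:rank}(a) upward and downward from all endpoints. After sorting we know the $O(m)$ triples $(i,j,J)$ in which $J$ is a maximal interval over which $i<j$ are vertically consecutive. In a balanced tree with leaves $0,\dots,m+1$, store each triple at the lowest common ancestor of $i$ and $j$. The intervals $J$ at one node are disjoint. Sort them and apply fractional cascading.

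A query descends from the root and remembers the largest index known to fail and the smallest known to hold. At a node $u$, exactly one pair $(i,j)$ that is consecutive over $x$ straddles the split between the two subtrees of $u$. If it is stored at $u$, we test both indices. Otherwise it is stored at an ancestor and has been tested before. Unless it is the desired pair, either $i$ holds and we go left, or $j$ fails and we go right. The two remembered indices show which case applies. The descent takes $O(\log m)$ time.
\end{proof}

\section{A Parallel Algorithm for the First-Last Intersection Problem}\label{sec:alg}

By symmetry we only look for leftmost intersections. We first assume \emph{general position}: curves of the same color are disjoint, the endpoints have distinct abscissae, and no red-blue intersection has the abscissa of an endpoint. Section~\ref{sec:pf1} removes this assumption. The ranks of the red curves are computed once, and clipped curves inherit them.

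A recursive instance consists of a slab and of red and blue curves clipped to it, where every blue curve has an inner endpoint. Its \emph{size} is
\[
m=|A|+\kappa\,i_A+i_B .
\]
Here $i_A$ is the number of red curves whose left endpoint is inner, $i_B$ is the number of inner blue endpoints, and $\kappa$ is an integer constant chosen later. Initially the slab contains all curves in its interior, and $m=O(n)$. All walls will lie at abscissae of blue endpoints, so no red-blue intersection ever lies on the line through a wall.

\begin{astep}{1}
Build the map of Lemma~\ref{la:map} for $B$, with sample $R$ and lists $B_\Delta$.
\end{astep}
\begin{astep}{2}
For each $a\in A$ find its route, and record its first intersection with $R$ as a candidate.
\end{astep}

Remove from the route of $a$ its last trapezoid, and also its first one if the left endpoint of $a$ is inner. The portion of $a$ in the remaining trapezoids is its \emph{middle part}, which may be empty. A middle part avoids $R$ and crosses every trapezoid that it enters from the left side to the right side. We cannot afford to list these crossings. Instead we let the blue curves search among the middle parts.

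For each trapezoid $\Delta$ let $x_\Delta$ be the midpoint of one of the strips that it spans. Let $b\in B_\Delta$. A middle part defined at $x_\Delta$ is called \emph{low} for $(\Delta,b)$ if it passes below $\Delta$ at $x_\Delta$, or if it crosses $\Delta$ and is strictly below the clipped curve $b$ over the whole $x$-range of the latter. \emph{High} is defined symmetrically. The remaining ones are \emph{hit}: they cross $\Delta$ and meet $b$ there. The label can be determined in constant time. As red curves are disjoint, in order of rank the low parts come first, then the hit ones, and then the high ones.

\begin{astep}{3.1}
For every $\Delta$ and $b\in B_\Delta$, find the smallest and the largest rank of a middle part that is hit, if there is one. Let $I(\Delta,b)$ be the interval between these ranks.
\end{astep}

This takes two queries of Lemma~\ref{la:search} per pair, with the number $x_\Delta$, on the $x$-ranges of the middle parts in order of rank. Now regard a middle part as a horizontal segment at the height of its rank, and $(\Delta,b)$ as the vertical segment $\{x_\Delta\}\times I(\Delta,b)$. A similar picture underlies the sequential structure of \cite{IKL}. The two segments meet exactly if the middle part meets $b$ in $\Delta$.

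\begin{astep}{3.2}
For every middle part find a leftmost vertical segment that it meets. Let $\Delta^*(a)$ be the corresponding trapezoid, or the last trapezoid of the route of $a$ if there is no such segment.
\end{astep}

Here we use Lemma~\ref{la:search} with the axes exchanged. The intervals are the $I(\Delta,b)$, sorted by $x_\Delta$. The query number is the rank of $a$, and the test is whether $x_\Delta$ lies to the right of the left end of the middle part. The first index that passes is accepted if its $x_\Delta$ lies to the left of the right end.

\begin{astep}{4}
Send each $a\in A$ to $\Delta^*(a)$ and, if its left endpoint is inner, also to the first trapezoid of its route, if that is a different one. Clip each copy to the $x$-range of its trapezoid. In every trapezoid $\Delta$:
\begin{enumerate}
\item Sort the curves of $B_\Delta$ that span the $x$-range of $\Delta$. Obtain a candidate for each red copy by a neighbor test among them.
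\item Divide the red copies into as few chunks of at most $\lceil m/h^{1/4}\rceil$ curves as possible. Obtain further candidates by solving each chunk recursively against the other curves of $B_\Delta$, in the slab of $\Delta$.
\end{enumerate}
\end{astep}
\begin{astep}{5}
Report the leftmost candidate of each red curve.
\end{astep}

\section{Proof of Theorem~\ref{thm:fl}}\label{sec:pf1}

Every candidate is a red-blue intersection, so for correctness we have to show that the leftmost intersection $z$ on $a$ is a candidate. If $z$ lies on $R$, Step~2 finds it. Otherwise $z$ lies in a trapezoid $\Delta$ of the route of $a$ and on a curve of $B_\Delta$. If $\Delta$ contains the left endpoint of $a$, then $a$ is sent to $\Delta$. If $z$ lies on the middle part, then $\Delta$ is the first trapezoid in which the middle part meets a blue curve, so $\Delta=\Delta^*(a)$. In the remaining case $\Delta$ is the last trapezoid of the route and the middle part meets no blue curve, so again $\Delta=\Delta^*(a)$. Hence $a$ is sent to $\Delta$ in every case, and one of the two parts of Step~4 finds $z$.

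We turn to the resources. Steps 1 and 2 are fast by Lemmas~\ref{la:map} and~\ref{la:route}. Steps 3.1 and 3.2 are fast because there are only $O(m)$ pairs $(\Delta,b)$. Apart from the recursive calls, Steps 4 and 5 consist of sorting, prefix sums and $O(m)$ binary searches.

Step~4 creates at most $|A|+i_A$ red copies, and at most $i_A$ of them have an inner left endpoint. An inner blue endpoint remains inner for at most one trapezoid. There are $O(h^{1/4})$ chunks beyond the first of each trapezoid, and each duplicates $O(m/\sqrt h)$ blue endpoints. The total size of the new instances is therefore at most
\[
m+i_A+O(m/h^{1/4})\le(1+1/\kappa+o(1))\,m ,
\]
and each has size $O(\kappa m/h^{1/4})$. Lemma~\ref{la:rec} applies with $\lambda=\delta_1/5$ and $\kappa=\lceil2/\lambda\rceil$.

To achieve general position, number all curves and shorten the $x$-range of the $i$-th curve by $i\varepsilon$ at both ends, for an infinitesimal $\varepsilon>0$. Comparisons at an abscissa $x+t\varepsilon$ still take constant time. Two curves of the same color can be compared in the middle of their common range. A red and a blue curve can be compared between $x$ and their nearest intersection or endpoint on the appropriate side.

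The shortening loses only intersections at endpoints. Coinciding endpoints are found by sorting. An endpoint lies in the relative interior of at most one curve of the other color, and Lemma~\ref{la:search} finds this curve among the shortened curves in order of rank. This gives $O(n)$ additional candidates, which we distribute to the red curves by sorting. \qed

\section{Counting Segments in a Disk}\label{sec:disk}

The sample in Lemma~\ref{la:map} was drawn from a small weighted set that bounds the number of curves meeting a vertical segment. For the Voronoi edges we need such a set for disks.

Fix an open triangle $F$ that contains the bounding box of the input. An \emph{object} is a compact convex polygon in $F$ with at most four vertices, possibly a segment or a point. Unless stated otherwise, \emph{disks} are open and contained in $F$. For a set $G$ of objects, $G(U)$ denotes the members that meet the region $U$. For weights $w\ge0$ on $G$, we write $w(U)$ for the weight of $G(U)$ and $\|w\|$ for the total weight.

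\begin{definition}
The weights $w$ are an \emph{$E$-majorant} of $G$ if $|G(D)|\le w(D)+E$ for every disk $D$.
\end{definition}

\paragraph{Voronoi graphs.} Let $R$ be a set of disjoint objects. Its \emph{sites} are its members and the three sides of $F$. Let $\rho(x)$ be the distance from $x\in\overline F$ to the nearest site. Let $D_R(x)$ and $\overline D_R(x)$ be the open and the closed disk with center $x$ and radius $\rho(x)$. The points with at least two nearest sites form a compact set $V(R)$.

We use the standard description of this set (see \cite{AKL}). It is a plane graph of size $O(|R|+1)$. Its vertices are the corners of $F$ and the points with at least three nearest sites. Each edge is an arc of the bisector of two sites, which is a simple curve made of $O(1)$ line and parabola arcs. Edges include their ends. For an edge $e$ put
\[
U_e=\bigcup_{y\in e}D_R(y),\qquad \overline U_e=\bigcup_{y\in e}\overline D_R(y).
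\]
Both are semialgebraic sets of bounded description complexity. The map $\pi$ in the next lemma is the usual retraction onto the Voronoi diagram \cite{OY}.

\begin{lemma}\label{la:conn}
For each $x\in F\setminus\bigcup R$ there is a unique $\pi(x)\in V(R)$ with $D_R(x)\subseteq D_R(\pi(x))$. If an object $q$ is disjoint from $\bigcup R$, then the set of $y\in V(R)$ for which $D_R(y)$ meets $q$ is connected, and the same holds for $\overline D_R(y)$. If $q$ meets $U_e$ but neither of the open disks at the ends of $e$, then $q\subseteq U_e$.
\end{lemma}
\begin{proof}
Move $x$ directly away from its nearest point on a site. Since the sites are convex, this point stays nearest until we reach $V(R)$, which proves existence. Every site-free disk containing $D_R(x)$ has its center on this ray. A disk $D_R(y)$ with $y\in V(R)\cap F$ has two points of sites on its boundary and cannot be enlarged, which proves uniqueness. The graph of $\pi$ is given by the closed condition $\|x-y\|+\rho(x)\le\rho(y)$, and $V(R)$ is compact. So $\pi$ is continuous.

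Let $Z$ be the set of $x\in F$ whose open (respectively, closed) disk meets $q$. It contains $q$ and avoids $\bigcup R$. With each point it contains the segment to the nearest point of $q$, because $\rho$ is $1$-Lipschitz. Hence $Z$ is connected, and so is $\pi(Z)=Z\cap V(R)$. Under the last hypothesis this set lies in $e$, and each $z\in q$ belongs to $D_R(\pi(z))\subseteq U_e$.
\end{proof}

\paragraph{Reducing the support.} We need two standard devices: the point location method of Dobkin and Lipton \cite{DL}, and the merge-and-reduce construction of approximations \cite{Mat,GR}. We include short proofs for the bounds used here.

\begin{lemma}\label{la:loc}
Let $\varphi(y,z)$ be a fixed first-order formula over the reals, in tuples of variables $y$ and $z$. Given $z_1,\dots,z_g$, brute force builds a list of $g^{O(1)}$ subsets of $\{1,\dots,g\}$ and a structure with which one processor finds, for any $y$, an entry equal to $\{i:\varphi(y,z_i)\}$ in $O(\log g)$ time.
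\end{lemma}
\begin{proof}
Eliminate quantifiers and regard the monomials in $y$ as coordinates. The subset is then determined by the position of a point relative to $O(g)$ hyperplanes in $\mathbb R^d$, for a constant $d$. Project the vertical hyperplanes and the pairwise intersections of the others to $\mathbb R^{d-1}$. Decompose that space recursively, with a sample point in each cell. Over each cell the non-vertical hyperplanes have a fixed order, which we find by sorting at the sample point. They cut the cylinder over the cell into new cells, for which we compute sample points and subsets. A query consists of $d$ binary searches.
\end{proof}

\begin{lemma}\label{la:red}
There is an absolute constant $c\ge1$ with the following property. Let $\delta>0$ be fixed, let $w$ be weights on $N$ objects, and let $g\ge\max\{2,N^\delta\}$ be an integer. In $O(\log g)$ time, with $O(Ng^c)$ processors and storage, one can find weights $w'$ on at most $g$ of the objects such that $\|w'\|=\|w\|$ and $|w'(D)-w(D)|=O(g^{-1/8}\|w\|)$ for all disks $D$.
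\end{lemma}
\begin{proof}
For bounded $g$ this is trivial. Otherwise consider first a group of at most $g$ objects of total weight $W$. Take a prime $p\in[g^2,2g^2]$ and distribute the residues modulo $p$ among the objects in proportion to their weights. Rounding changes the weight of any subset by at most $W/g$. Draw $h=\lceil\sqrt g\rceil$ objects with $2t$-wise independence, and give each draw the weight $W/h$. By (\ref{eq:mom}), the weight of a fixed subset changes by more than $h^{-1/4}W$ with probability $O(h^{-t/2})$. Lemma~\ref{la:loc} lists $g^{O(1)}$ subsets that include all those cut out by disks. For a suitable constant $t$, some polynomial is good for all of them, and brute force finds it.

Now split the support into groups of $g$ objects and reduce all groups in parallel. Each such round shrinks the support by a factor $\Omega(\sqrt g)$ and adds $O(g^{-1/8}\|w\|)$ to the error. After $O(1/\delta)$ rounds at most $g$ objects remain.
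\end{proof}

\paragraph{Grounded families.} A set of disjoint objects is \emph{grounded} if all of them lie in one closed half-plane and touch its boundary line $\ell$. Choose a point of each object on $\ell$, its \emph{foot}, and order the objects by their feet. The next lemma says that disks define an ABAB-free hypergraph on this order, in the terminology of \cite{AKP}.

\begin{lemma}\label{la:abab}
Cut a grounded family into consecutive blocks $G_1,\dots,G_k$. For any disks $D$ and $D'$, there are at most two blocks for which neither of $G_i(D)$ and $G_i(D')$ contains the other.
\end{lemma}
\begin{proof}
Three such blocks would contain objects $q_1<q_2<q_3<q_4$ such that, up to exchanging the disks, $q_1,q_3$ meet only $D$ and $q_2,q_4$ meet only $D'$. Join $q_1$ to $q_3$ by a line segment in $D$, and $q_2$ to $q_4$ by one in $D'$. The difference of the power functions of the two disks is affine. It is negative at the ends of the first segment and positive at the ends of the second, so the segments are disjoint. Moreover, the first misses $q_2,q_4$ and the second misses $q_1,q_3$. We obtain two disjoint paths in the half-plane whose ends alternate along $\ell$, which is impossible.
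\end{proof}

If we unite $E$-majorants of $k$ blocks, the error grows to $kE$. The central point of the next proof is that adding a small set of objects brings it back to $O(E)$.

\begin{lemma}\label{la:ground}
There is a constant $0<\alpha<1$ such that, for a grounded family $G$ of $m$ objects, a fast computation finds an $m^{1-\alpha}$-majorant $w$ with support of size $O(\sqrt m)$ and $m\le\|w\|\le2m$.
\end{lemma}
\begin{proof}
Let $0<\beta\le1/2$ be a small constant, $\alpha=\beta/9$ and $\gamma=\alpha/(10+80c)$. If $m\le m_0$, for a large constant $m_0$, we use unit weights. For $m>m_0$ the support will have size at most $m^\beta$. Cut $G$ into $k=\lceil m^\gamma\rceil$ consecutive blocks $G_i$ of nearly equal size, and compute their majorants $w_i$ recursively. Their errors are at most $E=\lceil m/k\rceil^{1-\alpha}$. Let $S$ be the union of their supports, so $|S|=O(m^{2\beta})$. Put $u=E/k$.

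\emph{The added set.} Call a disk \emph{canonical} if it equals $D_T(y)$ for a set $T\subseteq S$ with $|T|\le3$ and a vertex $y$ of $V(T)$. The disks at the vertices of $V(R)$ are canonical for every $R\subseteq S$. There are $O(|S|^3)$ canonical disks. Classify the objects by the canonical disks they meet, using Lemma~\ref{la:loc}, and count the members of each class in each block. This gives all numbers $|G_i(D)|$ for canonical $D$, and it is fast if $\beta$ is small enough.

Block $i$ is \emph{small} for $D$ if $|G_i(D)|\le(k+1)E$. A canonical disk $D$ and three blocks that are small for it determine a \emph{type}, consisting of the three indices $i$ and the three numbers $\lfloor|G_i(D)|/u\rfloor$. There are $O(k^9)$ types. For each type that occurs, choose one disk $D'$ of this type and put the three sets $G_i(D')$ into a set $X$. Then $|X|=O(k^{10}E)$. We claim:
\begin{quote}
$(*)$ For a canonical disk $D$, at most two blocks that are small for $D$ satisfy $|G_i(D)\setminus X|\ge u$.
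\end{quote}
Otherwise take three such blocks and the disk $D'$ chosen for their type. In each of them $G_i(D')\subseteq X$, so $|G_i(D)\setminus G_i(D')|\ge u$. The sizes of $G_i(D)$ and $G_i(D')$ differ by less than $u$, so $G_i(D')\setminus G_i(D)$ is not empty either. This contradicts Lemma~\ref{la:abab}.

\emph{The error.} We show that
\[
w^*=(1+1/k)\sum_iw_i+\mathbf 1_X
\]
is an $O(E)$-majorant. Given a nonempty disk $D$, let $R=S\setminus S(D)$. By Lemma~\ref{la:conn} we have $D\subseteq U_e$ for an edge $e$ of $V(R)$. Since $U_e$ misses $R$, we get $w_i(U_e)=w_i(D)$ for all $i$. Let $D_1,D_2$ be the canonical disks at the ends of $e$. Each block falls under one of the following cases.
\begin{enumerate}
\item $w_i(D)\ge kE$. Then $|G_i(D)|\le(1+1/k)w_i(D)$.
\item All feet of $G_i$ lie in $U_e$. Then $w_i(D)=w_i(U_e)=\|w_i\|\ge|G_i|$.
\item Some but not all feet of $G_i$ lie in $U_e$. This happens for $O(1)$ blocks, as $U_e\cap\ell$ has $O(1)$ components. For these we use $|G_i(D)|\le w_i(D)+E$.
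\item $w_i(D)<kE$ and no foot of $G_i$ lies in $U_e$. Then $w_i(D_j)\le w_i(U_e)<kE$, so the block is small for $D_1$ and for $D_2$. An object of $G_i(D)$ is not in $R$, meets $U_e$ and is not contained in $U_e$. By Lemma~\ref{la:conn} it meets $D_1$ or $D_2$. By $(*)$ we have $|G_i(D)\setminus X|<2u$ for all but four of these blocks. For those four we use the bound of case~3.
\end{enumerate}
Adding up gives $|G(D)|\le w^*(D)+O(E)+2ku=w^*(D)+O(E)$.

\emph{The support.} Apply Lemma~\ref{la:red} to $\mathbf 1_X$ with $g=k^{80}$. The error is $O(|X|/k^{10})=O(E)$, and the number of processors is $O(k^{10+80c}E)=O(m)$. The whole support now has size $O(m^{2\beta})$. Apply Lemma~\ref{la:red} to all weights with $g=\lfloor m^\beta\rfloor$, which is fast for small $\beta$, and call the result $w$.

For large $m$ we have $|X|\le m/k$, and hence $m\le\|w\|\le(1+2/k)\sum_i\|w_i\|$. Along a path of the recursion the sizes at least double, starting above $m_0$. So the product of the factors $1+2/k$ is at most $2$ if $m_0$ is large. The error of $w$ is
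\[
O\bigl(m^{(1-\gamma)(1-\alpha)}+m^{1-\beta/8}\bigr),
\]
with a constant that does not depend on $m_0$. It is therefore at most $m^{1-\alpha}$ for $m>m_0$ if $m_0$ is large. The algorithm is fast by Lemma~\ref{la:rec}, with $\lambda=\gamma/2$.
\end{proof}

\begin{lemma}\label{la:maj}
Let $\delta>0$ be a sufficiently small constant. For a set $Q$ of $m$ disjoint segments in $F$, a fast computation finds an $O(m^{1-\delta/8})$-majorant of total weight $O(m)$ and with support of size $O(m^\delta)$.
\end{lemma}
\begin{proof}
Draw vertical lines through the leftmost, the rightmost and every $\lceil\sqrt m\rceil$-th endpoint. Cut each segment that meets one of these lines at the first such line. The pieces form two grounded families per line. Each open slab between consecutive lines contains $O(\sqrt m)$ of the remaining segments. Within each slab, repeat the construction with horizontal lines through every $\lceil m^{1/4}\rceil$-th endpoint of these segments. The segments that still remain lie in boxes, $O(m^{1/4})$ in each.

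For each slab and each $j$, collect the $j$-th segments of all its boxes. They have disjoint $y$-ranges. Sweeping them horizontally to the left boundary of the slab therefore gives a grounded family of trapezoids. A disk whose center is on or to the right of the right boundary of the slab meets such a trapezoid exactly if it meets its segment. Sweeping to the right gives a second family, which serves the centers on or to the left of the left boundary.

We have formed $O(m^{3/4})$ grounded families with $2m$ objects in total. Apply Lemma~\ref{la:ground} to all of them, and transfer the weight of each object to the segment it came from. By concavity the errors sum to $O(m^{1-\alpha/4})$, and the sizes of the supports sum to $O(m^{7/8})$. For a given disk, the only segments not accounted for are among the $O(\sqrt m)$ in the open slab containing its center. So we have an $O(m^{1-\alpha/4})$-majorant. Finally apply Lemma~\ref{la:red} with $g=\lceil m^\delta\rceil$, where $\delta\le\min\{\alpha,1/(8c)\}$.
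\end{proof}

\section{A Parallel Algorithm for the Voronoi Edges}\label{sec:vor}

In this section $Q$ is a set of $m$ disjoint segments in $F$, and no point has four nearest sites in any subset of $Q$. In particular, all Voronoi vertices have degree at most three. A sample will give subproblems of total size $O(m)$, whereas Lemma~\ref{la:rec} needs $(1+\lambda)m$. We close this gap by merging neighboring subproblems, using the star contractions of Czygrinow, Ha\'n\'ckowiak and Wawrzyniak \cite{CHW}.

\begin{lemma}\label{la:cluster}
Let $\eta>0$ be fixed. Given a planar graph of maximum degree at most four with nonnegative edge weights, brute force partitions its vertices into clusters of bounded size such that the edges between different clusters carry at most an $\eta$-fraction of the total weight.
\end{lemma}
\begin{proof}
Start with singletons. In one round, contract the clusters, delete loops, and merge parallel edges by adding their weights. Let $W$ be the remaining weight. Each non-isolated vertex selects a heaviest incident edge. A simple planar graph has an orientation with out-degrees at most three, so the selected weights, summed over the vertices, are at least $W/3$.

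Label the vertices $0$ or $1$, uniformly and pairwise independently. Merge each vertex with label $0$ into its selected neighbor if that neighbor has label $1$. The expected weight removed is at least $W/12$. We try all labelings of a sample space of linear size and take the best. If the clusters had at most $s$ vertices, they now have at most $s(4s+1)$. A constant number of rounds suffices.
\end{proof}

\begin{lemma}\label{la:vor}
Under the assumptions of this section, there is a fast computation of $V(Q)$, with the nearest sites of all vertices and edges.
\end{lemma}
\begin{proof}
It suffices to find the vertices. Indeed, at each vertex one edge starts for each pair of its nearest sites. If we sort the vertices of each pair of sites along the bisector, the edges join the first to the second, the third to the fourth, and so on. We represent a vertex by its nearest sites. Let $\delta$ be a small constant, $r=m^{\delta/8}$, $L=\lceil m/\sqrt r\rceil$ and $\lambda=\delta/20$.

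\begin{astep}{1}
Compute the majorant $w$ of Lemma~\ref{la:maj}, with support $S$. Choose $R\subseteq S$ by Lemma~\ref{la:sample}, and build $V(R)$ by brute force.
\end{astep}

A configuration is an edge $e$ of $V(T)$, where $T\subseteq S$ consists of exactly the at most four segments that touch the closed disks along $e$. Its conflict set $K_e$ consists of the other members of $S$ that meet $\overline U_e$. The configurations active in $R$ are precisely the edges of $V(R)$, so this graph has size $O(r)$.

Say that a segment \emph{conflicts} with $y\in V(R)$ if it meets $\overline D_R(y)$, and with an edge if it conflicts with one of its points. Let $N(y)$ be the number of segments of $Q$ in conflict with $y$. At most three segments meet the closed disk but not the open one. Hence $N(y)\le w(K_e)+O(m/r)$ for $y\in e$. It follows that $N(y)=O(L)$ everywhere, and that $\sum_vN(v)=O(m)$, where $v$ ranges over the vertices.

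By Lemma~\ref{la:conn}, a segment of $Q\setminus R$ either conflicts with a single edge, or it conflicts with an end of every edge with which it conflicts. Each edge conflicts with at most four members of $R$. So there are at most $m+3\sum_vN(v)+O(r)=O(m)$ conflicting pairs of a segment and an edge. We list them by Lemma~\ref{la:loc}, prefix sums and sorting.

\begin{astep}{2}
For each conflicting pair $(q,e)$ compute the $O(1)$ subarcs of $e$ in conflict with $q$. Sort the ends of these subarcs along $e$, and subdivide $e$ at every $L$-th of them. Call the resulting graph $H$, and list the conflicts of its edges.
\end{astep}

We have added $O(\sqrt r)$ vertices, each with $N(v)=O(L)$. So $\sum_vN(v)=O(m)$ also holds in $H$, and the number of conflicting pairs is still $O(m)$. A segment in conflict with an edge of $H$ conflicts with one of its ends or has an end of a subarc in its interior. Thus every edge of $H$ has $O(L)$ conflicts.

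\begin{astep}{3}
Form the line graph of $H$, in which each vertex $v$ of $H$ contributes the weight $N(v)$ to the adjacency between any two edges at $v$. By Lemma~\ref{la:cluster}, partition the edges of $H$ into clusters of bounded size so that the adjacencies between clusters have total weight at most $\lambda m/2$. For each cluster $C$, let $Q_C$ be the set of segments in conflict with an edge of $C$, and compute the vertices of $V(Q_C)$ recursively.
\end{astep}

The lemma applies because $H$ is planar with degrees at most three, so that its line graph is planar with degrees at most four. The total weight is $O(m)$, so a constant $\eta$ suffices. We have $|Q_C|=O(L)\le m^{1-\lambda}$ for large $m$.

Let $q\in Q\setminus R$. By Lemma~\ref{la:conn}, the edges in conflict with $q$ are connected to each other through vertices in conflict with $q$. So the number of sets $Q_C$ containing $q$ is at most one plus the number of adjacencies between different clusters at these vertices. Summing over $q$ and adding the members of $R$ gives
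\[
\sum_C|Q_C|\le m+\lambda m/2+O(r)\le(1+\lambda)m .
\]

\begin{astep}{4}
Keep a vertex $x$ of $V(Q_C)$ if $\overline D_{Q_C}(x)\subseteq\overline U_e$ for some $e\in C$. Add the corners of $F$ and remove duplicates by sorting.
\end{astep}

Here $\overline U_e$ is defined for edges of $H$ as before, and each test takes constant time. If $x$ is kept, then every segment of $Q$ that meets its closed disk belongs to $Q_C$. So $x$ is a vertex of $V(Q)$. Conversely, let $x$ be a vertex of $V(Q)$ other than a corner. Then $\overline D_Q(x)\subseteq\overline D_R(\pi(x))\subseteq\overline U_e$ for an edge $e$ of some cluster $C$. All nearest segments of $x$ belong to $Q_C$, so $x$ is a vertex of $V(Q_C)$ with the same disk, and it is kept.

For small enough $\delta$, all steps apart from the recursive calls are fast. Lemma~\ref{la:rec} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:hd}}

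It suffices to compute $d_H(P,Q)$. Choose the triangle $F$ around the bounding box of $P\cup Q$ so that its sides are further from the box than the diameter of the box. Then, for the sites of $Q$, the function $\rho$ on $P$ is the distance to $Q$.

We remove degeneracies by symbolic perturbation \cite{EM}. Shrink each segment about its midpoint by the factor $1-\varepsilon_0$. Then add $\varepsilon_i$ to the $i$-th coordinate of the input, including the corners of $F$, where $\varepsilon_0\gg\varepsilon_1\gg\cdots$ are positive infinitesimals. Segments of the same set become disjoint, and the coordinates become algebraically independent. In particular, the assumptions of Section~\ref{sec:vor} hold.

Every geometric quantity in our algorithms is defined from $F$ and $O(1)$ input segments by a formula of bounded size. This is preserved in the recursive calls, since we pass on only input segments, or curves clipped at abscissae of original endpoints. By quantifier elimination, each geometric decision depends on the signs of $O(1)$ polynomials of bounded degree in $O(1)$ infinitesimals. These signs can be read off the leading nonzero coefficients in constant time. The run is thus a run on arbitrarily small real perturbations of the input. Its result is given by a formula of bounded size, whose limit can be computed in constant time. This limit is the desired value, because $d_H$ is continuous in the coordinates.

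Compute $V(Q)$ by Lemma~\ref{la:vor}. Cut its edges into $O(n)$ $x$-monotone line and parabola arcs, on each of which $\rho$ is monotone. By the perturbation, no segment of $P$ and no straight arc is vertical or horizontal, and no such arc overlaps a segment of $P$. So the arcs and $P$ are well-behaved. Theorem~\ref{thm:fl} gives the first and the last intersection with $P$ on every arc, and we evaluate $\rho$ at these points.

To evaluate $\rho$ at the endpoints of $P$, draw a horizontal segment from each endpoint to the right up to the boundary of $F$. These segments have distinct heights. Apply Theorem~\ref{thm:fl} with them as the red curves and the arcs as the blue curves. The nearest site changes along each of these segments, so it has a first intersection with an arc, which by the perturbation is not a Voronoi vertex. The nearest site of the endpoint is one of the two sites of that arc.

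We return the largest of the $O(n)$ values. Correctness follows as in \cite{ABB}. The graph $V(Q)$ cuts each segment of $P$ into pieces on which $\rho$ is the distance to a single segment, and hence convex. So the maximum is attained at an endpoint of $P$ or on one of the arcs. On an arc $\rho$ is monotone, so the first or the last intersection with $P$ has the largest value. All steps are fast. \qed

\section{Concluding Remarks}

The bounds of Theorem~\ref{thm:hd} are tight. Let $P$ consist of the segments $\{i\}\times[0,1]$ for $1\le i\le n$. If $Q$ consists of the segments $\{i\}\times[0,1+b_i]$ with $b_i\in\{0,1\}$, then $D_H(P,Q)$ is the OR of the bits $b_i$. Computing it takes $\Omega(\log n)$ time on a CREW-PRAM with any number of processors \cite{CDR}. If $Q$ consists of the segments $\{x_i\}\times[0,1]$ with distinct $x_i$, then $D_H(P,Q)=0$ holds exactly at $n!$ isolated inputs. This forces $\Omega(n\log n)$ operations in the algebraic computation tree model \cite{BenOr}.

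The constants hidden in our bounds are very large, and the algorithm is not meant for implementation. It uses concurrent reads in its batches of searches, and we do not know whether the same bounds hold on an EREW-PRAM. Theorem~\ref{thm:fl} already covers curves, whereas Sections~\ref{sec:disk} and~\ref{sec:vor} rely on convex sites. Extending Theorem~\ref{thm:hd} to curved shapes remains open.

\end{document}
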